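# Hubs Hide the Source: Sharp Limits for Ranking Contagion Sources with Partial Timestamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how highly the source of a contagion can be ranked in a scale-free random network when a fraction $p$ of the nodes report their infection times. For degree exponent $2+\alpha\in(2,3)$, and delays such as the truncated Gaussian or the exponential, the best rank over all choices of reporting nodes and all algorithms is $\exp((\kappa+o(1))\ln^2(1/p))$, with $\kappa=\alpha(1-\alpha)/(2(1+\alpha)^2)$, until this quantity reaches the network size $n$. Beyond that point no algorithm beats a random ordering, although $n^{1-o(1)}$ timestamps may be available. The optimal exponent is attained by observing the nodes of largest degree and using only the earliest report. When the degree variance is bounded, $n^{1-c}$ timestamps suffice.

## I. Introduction

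How much can partial timestamps say about the source of a contagion in a network with hubs? Zhu, Chen and Ying [1] proposed to rank the nodes as candidate sources and to judge a ranking by its *$\gamma\%$-accuracy*, the probability that the source is in the top $\gamma$ percent. The rank of the source is the number of people, accounts or machines that an investigator has to examine.

Their algorithms were markedly less accurate on an Internet graph than on a power grid, and they conjectured that hubs and small diameter were responsible. Experiments cannot tell whether such a loss is due to the algorithms, to the choice of timestamps, or to the contagion itself. We show that in scale-free random networks the contagion destroys the information, and we find the exact rate.

| Degrees | Observed nodes | Logarithm of the best rank (capped at $\ln n$) | Timestamps needed for accuracy $\to1$ |
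|---|---|---|---|
| bounded variance | uniformly random | $O(L)$ | at most $n^{1-c}$ |
| scale-free | uniformly random | $\Theta(L^2)$ | $ne^{-\Theta(\sqrt{\ln n})}$ |
| scale-free | optimally chosen | $(\kappa+o(1))L^2$ | $ne^{-(1+o(1))\sqrt{(\ln n)/\kappa}}$ |

*Table I: The results for $pn$ timestamps, with $L=\ln(1/p)$.*

Our contributions are as follows.

1. We prove a lower bound on the rank of the source that holds for every algorithm and every choice of observed nodes. It grows faster than any power of $1/p$.
2. We give an algorithm, *degree-product ranking* (DPR), that attains this bound, including the constant in the exponent. It consists of one shortest-path computation.
3. We prove that the optimal $\gamma\%$-accuracy drops from $1$ to $\gamma/100$ at an explicit threshold, which is the same for all $\gamma$.
4. We show that the rank is polynomial in $1/p$ when the degree variance is bounded. Both kinds of network are locally tree-like, so that property alone does not make the source easy to find.

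### A. Related Work

For a snapshot of the infected set, source detection goes back to Shah and Zaman [2], and confidence sets were constructed in [3], [4]. Localization from observers' timestamps was introduced by Pinto, Thiran and Vetterli [5]. Later work treats estimators [1], [6], observer placement [7], and random sampling on lines and regular trees [8]. Trouble caused by hubs was also seen in the simulations of [9]. With deterministic delays the problem becomes one of metric dimension [10].

The closest lower bound is due to Lecomte, Ódor and Thiran [11]. On a path with Gaussian delays of constant variance, they show that exact identification needs $\Theta(n)$ observers chosen in advance. Our bound concerns small-world networks and excludes even a weak advantage over guessing. We know of no earlier rigorous bounds on the optimal rank in scale-free networks with random delays.

Our proofs build on first-passage percolation. Bhamidi, van der Hofstad and Hooghiemstra [12] showed that with exponential delays the contagion on these networks explodes in bounded time along paths of logarithmic length. Lemma 4 adapts an identity of Bühler that they use [12, Proposition 4.2]. Deijfen and van der Hofstad [13] showed that one of two competing infections takes all but a bounded number of nodes. Lemma 5 is a quantitative relative of that result, and it borrows their use of fast paths through hubs. Theorem 2 resembles the cutoff of random walks at the entropic time [14], [15]. The cost used by DPR is a variant of the effective distance of Brockmann and Helbing [16].

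## II. Limits of the Ranking Approach

The model has three parts.

- *A network $G$.* There are $n$ nodes with prescribed degrees $d_v\ge3$, and $\ell=\sum_v d_v$ is even. Node $v$ has $d_v$ half-edges, and all half-edges are paired uniformly at random. Loops and multiple edges are kept. The network is *scale-free* if, for constants $\alpha\in(0,1)$, $b\in(1/2,1)$ and $c_0,C_0>0$,
$$c_0nx^{-1-\alpha}\le\#\{v:d_v\ge x\}\le C_0nx^{-1-\alpha},\tag{1}$$
where the upper bound holds for all $x\ge1$ and the lower bound for $1\le x\le n^b$. We assume (1) except in Theorem 3.

- *A contagion.* Each half-edge $a$ has an independent delay $X_a$, the time needed to transmit from its node to the node of its partner. The delays have a common distribution function $F$, whose hazard rate $\lambda$ is continuous on $[0,\infty)$ and bounded below by a positive constant. This covers the exponential law and the truncated Gaussian law of [1]. Let $T_X(u,v)$ be the least total delay of a path from $u$ to $v$, or $\infty$ if there is none. The source $s$ is uniform, and $v$ is infected $T_X(s,v)$ time units after $s$. The contagion runs to completion.

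- *Partial timestamps.* A *placement* chooses a set $\mathcal O$ of $pn$ observers, using $G$ and independent randomness. The *unbiased* placement is uniformly random. The *hub* placement takes the $pn$ nodes of largest degree, breaking ties by label. A ranking algorithm sees $G$, $\mathcal O$ and the observers' infection times. The starting time is unknown, so the output must be invariant under a common shift of the timestamps.

We write "whp" for "with probability tending to one as $n\to\infty$", over all the randomness above. The network is whp connected [17], so the final infected set carries no information.

### A. The optimal rank and the accuracy threshold

Let $R$ be the rank of the source. Throughout, $p=p_n\to0$, arbitrarily slowly, and
$$L=\ln\frac1p,\qquad \bar\kappa=\frac{1-\alpha}{2\alpha},\qquad \kappa=\Big(\frac{\alpha}{1+\alpha}\Big)^2\bar\kappa=\frac{\alpha(1-\alpha)}{2(1+\alpha)^2}.$$

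**Theorem 1.** *For every $\varepsilon>0$ the following hold.*

*(a) For every placement and every algorithm, whp $\ln R\ge(1-\varepsilon)\min\{\kappa L^2,\ln n\}$.*

*(b) For the hub placement and DPR, whp $\ln R\le(1+\varepsilon)\kappa L^2$.*

*(c) For the unbiased placement and DPR, whp $\ln R\le(1+\varepsilon)\bar\kappa L^2$.* □

Part (a) leaves open whether an algorithm could still place the source in the top one percent. The next theorem excludes this.

**Theorem 2.** *Fix $0<\gamma<100$.*

*(a) If $\limsup\kappa L^2/\ln n<1$, the $\gamma\%$-accuracy of DPR with the hub placement tends to $1$.*

*(b) If $\liminf\kappa L^2/\ln n>1$, the $\gamma\%$-accuracy of every algorithm with every placement tends to $\gamma/100$.* □

**Theorem 3.** *Replace (1) by $\sum_vd_v^2\le C_0n$. Use the unbiased placement, and rank nodes by their hop distance from the earliest observer. Then whp $R\le p^{-C}$, where $C$ depends only on $C_0$ and $F$.* □

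**Remark 1:** For a small constant $c>0$, therefore, $n^{1-c}$ random timestamps give accuracy tending to one when the degree variance is bounded. In a scale-free network the same number of timestamps is useless, wherever they are placed. All proofs are in the appendix.

## III. DPR: A Shortest-Path Algorithm

DPR needs to know neither $\alpha$ nor $F$.

---

**Degree-Product Ranking (DPR)**

*Step 1:* Find the observer $y^*$ with the earliest timestamp.

*Step 2:* Give a path $u_0,\dots,u_j=y^*$ the cost $\sum_{i<j}(\ln d_{u_i}+\sqrt L)$. Use Dijkstra's algorithm to compute, for every node, the least cost of a path from it to $y^*$.

*Step 3:* Rank the nodes by increasing cost.

**Example:** Let $p=0.1$. A node of degree 3 joined to $y^*$ through one node of degree 1000 has cost 11.04. A node of degree 3 joined to $y^*$ through three nodes of degree 3 has cost 10.46. The second is ranked higher, although it is twice as far away.

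---

The running time is $O(\ell+n\log n)$.

For the analysis we view the contagion as a *run*. A half-edge at an infected node is *active* until its edge is crossed in either direction. An active half-edge *fires* when the age of its node equals its delay, and each firing is a *step*. Step $m$ occurs at time $t_m$ and reaches node $v_m$, with $t_0=0$ and $v_0=s$.

**Lemma 4.** *Fix $\varepsilon>0$, and let $m\to\infty$ with $m=n^{o(1)}$. Whp the infection path $\pi$ from $s$ to $v_m$ has at most $4\ln m$ edges, its last delay is at most $1/\ln m$, and*
$$\sum_{v\in\pi,\ v\ne v_m}\ln d_v\le(1+\varepsilon)\frac{\ln^2m}{2\alpha},\qquad \sum_{a\in\pi}\ln\frac1{X_a}\ge(1-\varepsilon)\bar\kappa\ln^2m.\tag{2}$$
*The second sum is over the transmitting half-edges of $\pi$.* □

**Remark 2:** The constants can be read off heuristically. The path has about one node per unit of $\ln j$, where $j$ is the step number. A node of the path infected at step $j$ must pass the contagion on within time about $j^{1-1/\alpha}$, and a given edge is that fast with probability of the same order. So a particular path to step $m$ has probability about $\exp(-\bar\kappa\ln^2m)$. The hub placement is first reached at $m\approx p^{-\alpha/(1+\alpha)}$, and the unbiased placement at $m\approx1/p$.

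## IV. The Gateway

The lower bounds must show that all the later timestamps add almost nothing. We do this by finding one node through which the contagion reaches every observer.

In Theorems 1 and 2 we may assume $\kappa L^2\le2\ln n$, and we do so from now on. For smaller $p$ the upper bounds are trivial, and the lower bounds follow by adding observers that the algorithm ignores.

Fix a small $\varepsilon>0$ and large integers $\omega,K$. Put
$$k=\lfloor p^{-(1-\varepsilon)\alpha/(1+\alpha)}\rfloor,\qquad M=\min\{m\ge k:\ d_{v_m}\ge\omega m^{1/\alpha}\}.$$
Then $k\to\infty$ and $k=n^{o(1)}$. The *gateway* is $H=v_M$. Let $U=\{v_0,\dots,v_{M-1}\}$, and let $\mathcal F$ be the history of the run up to step $M$. The run is *nice* if $2k\le M\le Kk$, the nodes $v_0,\dots,v_M$ are distinct, and the conclusions of Lemma 4 hold at $m=M$.

**Lemma 5.** *For every $\delta>0$ there are $\omega,K$ and an array $Y$ of i.i.d. delays with law $F$, independent of $(G,\mathcal O,\mathcal F)$, with the following property. For large $n$, with probability at least $1-\delta$, the run is nice and*
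$$T_X(s,y)=t_M+T_Y(H,y)\quad\text{for all }y\in\mathcal O,$$
*and each observer is infected by the same neighbor in the two contagions.* □

Thus the observers see a fresh contagion started at $H$. It remains to ask what $H$ says about $s$. Define
$$Q(v,h)=\mathbb P(\text{the run from }v\text{ is nice and has gateway }h\mid G).$$

**Lemma 6.** *Let $w=\exp(-(1-3\varepsilon)\bar\kappa\ln^2k)$. There are deterministic numbers $\beta(h)\ge0$ with $\sum_h\beta(h)\le1$, and an $\mathcal F$-measurable event $\Omega\subseteq\{\text{nice}\}$ with $\mathbb P(\{\text{nice}\}\setminus\Omega)\to0$, such that uniformly on $\Omega$ we have $\beta(H)\ge1/n$ and*
$$\mathbb E[Q(s,H)\mid\mathcal F]\le w+(1+o(1))\beta(H).\tag{3}$$
□

**Remark 3:** The term $w$ bounds the chance that a second contagion from $s$ retraces the path to $H$. The term $\beta(H)$ accounts for all other routes and does not depend on $s$. Once $w$ is much smaller than $1/n$, the gateway has forgotten the source.

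## V. Conclusions and Extensions

In a scale-free network, the best rank obtainable from $pn$ timestamps has logarithm $(1+o(1))\min\{\kappa\ln^2(1/p),\ln n\}$. At this precision it is optimal to observe the hubs and keep only the earliest report.

### A. Who infected whom

The paper [1] suggests using reports of who infected whom as side information. Theorems 1(a) and 2(b) remain true, with the same proofs, if every observer also names the neighbor that infected it. This follows from the last clause of Lemma 5.

### B. What remains open

For the unbiased placement we have located the constant only within $[\kappa,\bar\kappa]$. Our results are asymptotic and concern a completed contagion. The experiments on synthetic contagions in [1] stop at 200 infected nodes, where the infected set is itself informative, and our theorems make no numerical prediction for them.

## Appendix

The positive constants $c,C$ do not depend on $n$ and may change from line to line. Write $\mathrm{vol}(S)=\sum_{v\in S}d_v$. A *$D$-hub* is a node of degree at least $D$. The assumption on $\lambda$ gives $c\min\{t,1\}\le F(t)\le Ct$.

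Let $B$ be the degree of the node at a uniform half-edge. By (1), $\ell=\Theta(n)$, $\max_vd_v=O(n^{1/(1+\alpha)})$, and for $x\ge1$,
$$\mathbb P(B\ge x)\le Cx^{-\alpha},\qquad \mathbb E[B;B\le x]\le Cx^{1-\alpha},\qquad \mathbb P(B\ge x)\ge cx^{-\alpha}\ \text{ if }x\le n^b.\tag{4}$$

We reveal the partner of a half-edge only when it is needed. It is then uniform among the other unpaired half-edges. For $m=n^{o(1)}$ pairings we may instead draw partners with replacement, because a node is repeated with probability $O(m^2\max_vd_v/\ell)=o(1)$. Treating every draw as a new node gives the *tree process*, in which $v_1,v_2,\dots$ have i.i.d. degrees $B_1,B_2,\dots$ distributed as $B$.

Put $S_j=B_1+\dots+B_j$. For $A\ge1$ and $j=n^{o(1)}$, truncation and the inequality $S_j\ge\max_{i\le j}B_i$ give, respectively,
$$\mathbb P(S_j>Aj^{1/\alpha})\le CA^{-\alpha},\qquad \mathbb P(S_j<j^{1/\alpha}/A)\le e^{-cA^\alpha}.\tag{5}$$
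After step $j$ there are $d_s+S_j-2j\ge S_j/3$ active half-edges. So $\mathbb E[t_{j+1}-t_j]\le C\,\mathbb E[1/S_j]\le Cj^{-1/\alpha}$, and in the tree process
$$\mathbb E[t_m-t_j]\le Cj^{1-1/\alpha},\qquad \mathbb E\,t_m\le C.\tag{6}$$

### Proof of Lemma 4

We work in the tree process. Let $j_0=\lceil\sqrt{\ln m}\rceil$ and $j_1=j_0^2$. Fix a small $\eta>0$ and a large $A$. Let $\mathcal G$ be the event that $d_s\le j_0$, $t_m\le A$, and
$$j^{1/\alpha-\eta}\le S_j\le j^{1/\alpha+\eta},\qquad t_m-t_j\le j^{1-1/\alpha+\eta}\qquad(j_0\le j<m).$$
Applying (5) and (6) at powers of two and using monotonicity gives $\mathbb P(\mathcal G^c)\le C/A+o(1)$.

Condition on all the degrees. Given the past and $t_j$, the half-edge that fires at step $j$ is chosen with probability proportional to $\lambda$ at the age of its node. Suppose that $j>j_1$, that the degree bounds in $\mathcal G$ hold, that $t_j\le A$, and that $t_j-t_{j_0}\le j_0^{1-1/\alpha+\eta}$. These conditions follow from $\mathcal G$ and are known at time $t_j$.

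The nodes of index above $j_0$ then have age $o(1)$. They carry at least $S_{j-1}-S_{j_0}-2j=(1-o(1))S_{j-1}$ active half-edges. Hence the parent of $v_j$ is a given $v_i$, $i>j_1$, with probability at most $(1+o(1))B_i/S_{j-1}$. It has index at most $j_1$ with probability at most $C_AS_{j_1}/S_{j-1}$.

Let $\mathcal I$ be the set of indices in $(j_1,m)$ of ancestors of $v_m$. Multiplying these bounds along a chain and telescoping, we get for every set $I$
$$\mathbb P(\mathcal G,\ \mathcal I=I)\le C_A(1+o(1))^{|I|}\,\mathbb E\Big[\prod_{i\in I}\frac{B_i}{S_i}\prod_{j_1<i<m,\ i\notin I}\Big(1-\frac{B_i}{S_i}\Big)\Big].$$
The factors of index greater than $i$ are symmetric in $B_1,\dots,B_i$. Starting from the smallest index, we may therefore replace each $B_i/S_i$ by $1/i$. So the expectation equals $\mu(I)$, where $\mu$ includes each $i$ independently with probability $1/i$.

By Chernoff's bound, outside a set of $\mu$-probability $m^{-c}$,
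$$|I|\le2\ln m,\qquad \Big|\sum_{i\in I}\ln i-\tfrac12\ln^2m\Big|\le\eta\ln^2m.\tag{7}$$
The $\mu$-expectation of $(1+o(1))^{2|I|}$ is $m^{o(1)}$. By Cauchy–Schwarz, the probability that $\mathcal G$ holds and $\mathcal I$ violates (7) tends to zero.

On $\mathcal G$, an ancestor $v_i$ with $i\in\mathcal I$ has degree at most $i^{1/\alpha+\eta}$ and transmits along $\pi$ with delay at most $i^{1-1/\alpha+\eta}$. There are at most $j_1+1$ other ancestors. They add $o(\ln^2m)$ to the first sum in (2) and at least $-(j_1+1)\ln A$ to the second. Finally, (7) implies $\max\mathcal I\ge m^{1/5}$, which bounds the last delay. The lemma follows since $\eta$ and $A$ are arbitrary. □

*Random indices.* In the tree process, the event in Lemma 4 is independent of the $m$-th draw. Suppose that a random index can equal $m$ only if that draw falls in a prescribed set of probability $O(1/m)$. On a window $m_0\le m\le Cm_0$, the lemma then fails at the random index with probability $\sum_m O(1/m)\cdot o(1)=o(1)$.

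### Proof of Theorems 1(b), 1(c) and 2(a)

Condition on $\mathcal O$, which is independent of the pairing, and put $q=\mathrm{vol}(\mathcal O)/\ell$. By (1) and (4),
$$cp\le q\le Cp^{\alpha/(1+\alpha)}.$$
In the hub placement every observer has degree at least $(c_0/p)^{1/(1+\alpha)}$, so $q\ge cp^{\alpha/(1+\alpha)}$. It therefore suffices to show that whp $\ln R\le(1+O(\varepsilon))\bar\kappa\ln^2(1/q)$.

Whp $s\notin\mathcal O$. In the tree process, the first step that reaches $\mathcal O$ is geometric with parameter $q$. It lies in $[\delta/q,1/(\delta q)]$ with probability $1-O(\delta)$. By Lemma 4 at this index, whp the cost of $s$ is at most
$$W=(1+2\varepsilon)\frac{\ln^2(1/q)}{2\alpha}.$$
Condition on the run up to this step. By (5), whp the explored nodes have total degree $V\le p^{-C}$.

An unexplored node of cost at most $W$ starts a path of distinct unexplored nodes $u_1,\dots,u_j$, where $u_j$ is adjacent to an explored node and $\sum_i(\ln d_{u_i}+\sqrt L)\le W$. In particular $j\le W=o(n)$. A given such sequence forms a path to the explored set with probability at most $V\prod_i(2d_{u_i}^2/\ell)$. With $\phi=(1+\varepsilon)(1-\alpha)$, the expected number of these nodes is at most
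$$Ve^{\phi W}\sum_{j\ge1}\Big(2e^{-\phi\sqrt L}\,\mathbb EB^{1-\phi}\Big)^j=o(Ve^{\phi W}),$$
because $1-\phi<\alpha$ makes $\mathbb EB^{1-\phi}$ bounded. So whp $\ln R\le\phi W+O(L)$, as required. Theorem 2(a) follows from Theorem 1(b). □

### Proof of Lemma 5

Fix a node $z$ of maximum degree. We first show that hubs reach it quickly.

**Lemma 7.** *Let $3\le D\le n^{2b-1}$ and $1\le g\le D^{1-\alpha}$. Suppose that an exploration has just arrived at, or starts at, a $D$-hub $v$, and has revealed nothing else about half-edges at $D$-hubs. Then the conditional probability that $T_X(v,z)>gD^{\alpha-1}$ is at most $Ce^{-cg}$.*

*Proof.* Put $D_j=2^jD$ and $x_j=c_1(j+1)gD_j^{\alpha-1}$, with $c_1$ chosen so that $\sum_{j\ge0}x_j\le gD^{\alpha-1}/2$. As long as $D_{j+1}\le n^b$, stage $j$ moves from a $D_j$-hub to a $D_{j+1}$-hub.

If the current node is already a $D_{j+1}$-hub, do nothing. Otherwise test its unpaired half-edges in turn, pair those of delay at most $x_j$, and stop on reaching a $D_{j+1}$-hub. At least $D_j/3$ tests are available. No half-edge at a $D_{j+1}$-hub has been paired, so each test succeeds with conditional probability at least $cx_jD_j^{-\alpha}$. The stage fails with probability at most $e^{-c(j+1)g}$.

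We end at a node of degree at least $n^b/2$. Unless it is $z$, repeat the procedure with target $z$ and delay bound $gD^{\alpha-1}/2$. Since $d_z\ge n^b$, this fails with probability at most $\exp(-cgD^{\alpha-1}n^{2b-1})\le e^{-cg}$. Summing the failure probabilities proves the lemma. □

**Step 1: The coupling.** Let $X'$ be an independent copy of $X$. Let $Y=X'$ on the half-edges at $U$ and $Y=X$ elsewhere. (If there is no gateway, let $Y=X'$.) The run up to step $M$ inspects delays only at $U$, so $Y$ has the required law and independence.

Say that $s$ *$X$-spoils* a node $y$ if $y=H$ or an $X$-fastest path from $s$ to $y$ avoids $H$. For $Z\in\{X',Y\}$, say that $s$ *$Z$-spoils* $y$ if a $Z$-fastest path from $H$ to $y$ visits $U$.

Suppose that the run is nice and $y$ is neither $X$-spoiled nor $Y$-spoiled. Then the fastest paths from $H$ to $y$ under $X$ and under $Y$ both avoid $U$. The two arrays agree outside $U$, so these paths coincide, and the conclusion of Lemma 5 holds for $y$. Moreover, $Y$ and $X'$ have the same joint law with $(G,\mathcal O,\mathcal F)$. It is thus enough to fix $Z\in\{X,X'\}$ and bound the probability that some observer is $Z$-spoiled.

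**Step 2: Probes.** A *probe* is a stopped run followed by an *extension*. For each infected node $v$, the extension pairs every half-edge at $v$ whose delay is at most $2\,\mathrm{age}(v)$, in a fixed order. Ages are measured at the stopping time. The probe *meets* its infected nodes and all endpoints of the pairs it reveals.

Let $J_v(t)$ count the delays at $v$ that are at most $t$. For large $g$,
$$\mathbb P\big(J_v(2t)>g(J_v(t)+1)\text{ for some }t\big)\le Ce^{-cg}.\tag{8}$$
Indeed, suppose this happens with $J_v(t)=j$, and let $x$ be the $\lceil g(j+1)\rceil$-th smallest delay at $v$. Then at most $j$ of the smaller delays are below $x/2$. Given $x$, each is below $x/2$ independently with probability $F(x/2)/F(x)\ge c$. Chernoff's bound and a sum over $j$ give (8).

The half-edges counted by $J_v(\mathrm{age}(v))$ are already paired when the run stops. So, except with probability $C(m+1)e^{-cg}$, a run with at most $m$ pairs has an extension with at most $g(3m+1)$ pairs.

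**Step 3: The forward probe.** We choose $A$, then $\omega>A$, then $K$, each sufficiently large. For $k\le m\le Kk$, (4) shows that
$$q_m:=\mathbb P(B\ge\omega m^{1/\alpha})$$
lies between $c\omega^{-\alpha}/m$ and $C\omega^{-\alpha}/m$. By Lemma 4 at the index $M$, the run is nice except with probability $C\omega^{-\alpha}+K^{-c\omega^{-\alpha}}+o(1)$.

Conditioning on $M=m$ makes $B_1,\dots,B_{m-1}$ stochastically smaller. So by (5) and (6), outside a further event of probability $CA^{-\alpha}+o(1)$, we have $t_M\le A$ and $\mathrm{vol}(U)\le AM^{1/\alpha}$. Put
$$\theta=2A(\omega M^{1/\alpha})^{\alpha-1}.$$
Since $\omega>A$, Lemma 7 applies with $D=\omega M^{1/\alpha}$. It gives $T_Z(H,z)\le\theta/2$ except with probability $Ce^{-cA}$.

The *forward probe* performs the run up to step $M$, forbids $H$ to transmit, and continues for time $\theta$. If $Z=X'$, the continuation resets the ages in $U$ to zero and uses the delays $X'$. The probe is then extended, using $Z$, at all infected nodes other than $H$.

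The next $M$ nodes drawn have total degree at most $AM^{1/\alpha}$, except with probability $CA^{-\alpha}$. Until they are used up, the total firing rate during the continuation is at most $C_AM^{1/\alpha}$. By Markov's inequality, the continuation makes $M$ steps with probability at most $C_AM^{1/\alpha}\theta/M\le C_A'\omega^{\alpha-1}$.

Put $\eta=\varepsilon/3$ and $D_*=k^{(1+\eta)/\alpha}$. Call $s$ *typical* if

- its run is nice and $T_Z(H,z)\le\theta/2$, and
- its forward probe reveals at most $D_*^\alpha$ pairs and meets nodes of total degree less than $D_*$.

The estimates above, (8) with $g=\ln^2k$, and (5) show that $s$ is typical with probability at least $1-\delta/3$ for large $n$.

**Step 4: The backward probe.** Fix a node $y$ and a level $D$ with $D_*\le D\le n^{c_2}$, where $c_2=\min\{2b-1,1/4\}$. Give each half-edge the $Z$-delay of its partner. These delays are again i.i.d. and independent of the pairing, and a run from $y$ using them computes $T_Z(\cdot,y)$.

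Stop this run at the time $\rho$ when it first reaches a $D$-hub, which is not counted as infected, and extend it. Here $\rho=0$ if $y$ is a $D$-hub, and $\rho=\infty$ if none is reached. Let $\Gamma$ be the set of nodes of degree less than $D$ that this *backward probe* meets. Call $y$ *regular* if
$$\mathrm{vol}(\Gamma)\le D\ln^5D,\qquad T_Z(z,y)\le\rho+D^{\alpha-1}\ln^2D.$$

Then $y$ is regular except with probability $e^{-c\ln^2D}$. The second condition is Lemma 7. For the first, each step reaches a $D$-hub with probability at least $cD^{-\alpha}$. Up to the stated error, there are thus at most $D^\alpha\ln^2D$ steps and, by (8), at most $5D^\alpha\ln^4D$ pairs. Each pair adds at most $D$ to $\mathrm{vol}(\Gamma)$, and at most $CD^{1-\alpha}$ in conditional mean. Chernoff's bound gives the first condition.

**Step 5: Spoiling forces the probes to meet.** Suppose that a typical $s$ spoils a regular $y$. We claim that the forward probe meets $\Gamma$. If it meets $y$, then $d_y<D$ and $y\in\Gamma$. So suppose it does not.

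We have $\theta\ge ck^{1-1/\alpha}$, so $D^{\alpha-1}\ln^2D=o(\theta)$. Passing through $z$ gives $T_Z(H,y)<\theta+\rho$. Since $y$ is spoiled, there is a path from $U$ to $y$ that avoids $H$ and along which the forward run, if never stopped, would arrive less than $\rho$ after its stopping time.

Let $v\to v'$ be the edge of this path being crossed at the stopping time. Then $v$ is infected in the forward run, $v'$ is infected in the backward run, and the delay of the edge is less than the sum of their respective ages. If the delay is at most twice the age of $v$, the forward probe meets $v'\in\Gamma$. Otherwise it is at most twice the age of $v'$, so the backward probe meets $v$. Then $v\in\Gamma$, because $d_v<D_*\le D$.

**Step 6: Few sources spoil any one node.** Let $N(y)$ be the number of typical sources that spoil $y$. It does not depend on $D$. Condition on a backward probe with $\mathrm{vol}(\Gamma)\le D\ln^5D$.

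For the unpaired half-edges at its infected nodes, this probe has revealed only lower bounds on the incoming delays. The remaining pairing is therefore uniform. We can generate the remaining $Z$-delays by giving each unpaired half-edge a provisional delay with law $F$, independently of each other and of the pairing. If its partner lies at an infected node of the backward probe, we increase this delay by the quantile coupling.

A forward probe using provisional delays reveals the same pairs as the true probe until it pairs a half-edge whose delay was increased. At that moment it meets $\Gamma$. So for an upper bound we may use provisional delays.

Run such probes in turn from $\nu$ independent uniform sources. Stop a probe with a *hit* when it meets $\Gamma$ or a node of degree less than $D$ met by an earlier probe. Also stop it when it has revealed more than $D_*^\alpha$ pairs or met total degree at least $D_*$. If $y$ is regular, every source counted by $N(y)$ produces a hit, by Step 5.

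Before it stops, a probe works only at nodes untouched by earlier probes, so each partner it reveals is uniform. Its targets have total degree at most $D\ln^5D+2\nu D$. Each probe therefore produces a hit with conditional probability at most $C_\nu D^{1+\alpha}(\ln^5D)/n$. Hence
$$\mathbb E[N(y)^\nu;\ y\text{ regular}]\le(C_\nu D^{1+\alpha}\ln^5D)^\nu.$$
Since $\nu$ is arbitrary, $\mathbb P(N(y)>D^{1+\alpha+\eta})$ decays faster than any power of $D$, uniformly in $y$ and in $D_*\le D\le n^{c_2}$. Put $N_*=D_*^{1+\alpha+\eta}$. Integrating this tail and using $N(y)\le n$ gives $\mathbb E(N(y)-N_*)_+=o(1)$, uniformly in $y$.

The source is uniform and independent of $(G,\mathcal O,X,X')$. Therefore
$$\mathbb P(s\text{ is typical and spoils an observer})\le\frac1n\,\mathbb E\sum_{y\in\mathcal O}N(y)\le pN_*+o(1).$$
This tends to zero, because $N_*\le p^{-(1-\varepsilon)(1+\eta)^2}$ and $(1-\varepsilon)(1+\eta)^2<1$. Adding the errors for $Z=X$ and $Z=X'$ proves Lemma 5. □

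### Proof of Lemma 6

Constants here may depend on $\varepsilon,\omega,K$. With $q_m$ as above, put
$$\sigma_m=\prod_{k\le j<m}(1-q_j),\qquad \beta(h)=\frac{d_h}{\ell}\sum_{m=k}^{Kk}\sigma_m\mathbf 1\{d_h\ge\omega m^{1/\alpha}\}.$$
Then $\sum_h\beta(h)=\sum_m\sigma_mq_m\le1$, and $\sigma_m\ge c$ for $m\le Kk$. A nice run has $M\ge2k$, so for large $n$
$$\beta(H)\ge ck\,d_H/\ell\ge1/n.\tag{9}$$
We include in $\Omega$ the condition $\mathrm{vol}(U)\le d_H\sqrt{\ln k}$. By (5), this removes probability $o(1)$ from the nice event.

Start a second run from $s$ on the same network, with independent delays $X'$. The left side of (3) is the conditional probability that this run is nice and has gateway $H$. Call the $M$ edges of the first run *old* and all other edges *new*. Given $\mathcal F$, the new edges form a uniform pairing. There are three possibilities for the second infection path to $H$.

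*All its edges are old.* It is then the first path $\pi$, and the delays $X'$ satisfy the second inequality in (2) for some $m\ge k$. The path has $O(\ln k)$ edges and $\mathbb EX_a^{-(1-\varepsilon)}<\infty$. By Markov's inequality the probability is at most
$$C^{\ln k}\exp\big(-(1-\varepsilon)^2\bar\kappa\ln^2k\big)\le w.$$

*Its last edge is old, but some edge is new.* Then the last edge of $\pi$ has $X'$-delay at most $1/\ln k$, and one of the first $Kk$ steps enters $U$ by a new edge. Conditioning first on $X'$, and then using (9), we bound the probability by
$$\frac C{\ln k}\cdot\frac{k\,\mathrm{vol}(U)}{\ell}=o(\beta(H)).$$

*Its last edge is new.* Let $E_m$ be the event that the second run makes an $m$-th step with no earlier gateway. The probability of this case is at most
$$\frac{d_H}{\ell-4Kk}\sum_{m=k}^{Kk}\mathbb P(E_m\mid\mathcal F)\,\mathbf 1\{d_H\ge\omega m^{1/\alpha}\}.$$
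It remains to arrange that $\mathbb P(E_m\mid\mathcal F)\le\sigma_m+o(1)$ uniformly on $\Omega$.

For each step $j$, draw an independent half-edge $\xi_j$ uniformly from all $\ell$ half-edges. Use it as the partner if the step is new and $\xi_j$ is available, and redraw if it is unavailable. Call $\xi_j$ *large* if its node has degree at least $\omega j^{1/\alpha}$. On $E_m$, either no $\xi_j$ with $k\le j<m$ is large, or some draw is unavailable, or a large draw occurs at an old step. Whether step $j$ is old is decided before $\xi_j$ is examined. Hence
$$\mathbb P(E_m\mid\mathcal F)\le\sigma_m+O(k^2/n)+\frac Ck\,\mathbb E[N_{\rm old}\mid\mathcal F],$$
where $N_{\rm old}$ counts the old steps among steps $k,\dots,Kk$.

Viewed on its own, the second run is an ordinary run. By (5) and (6), except with probability $C/A+o(1)$, these steps all occur by time $A$, with at least $k^{1+c}$ half-edges active before each. At most $2Kk$ half-edges are old. Given $G$, $\mathcal F$, the past and the time of the step, a step taken under these conditions is thus old with probability at most $C_Ak^{-c}$.

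Since $A$ is arbitrary, $\mathbb E[N_{\rm old};\text{first run nice}]=o(k)$. By Markov's inequality we may include in $\Omega$ the condition $\mathbb E[N_{\rm old}\mid\mathcal F]\le\delta_nk$, for a suitable deterministic $\delta_n\to0$. □

### Proof of Theorems 1(a) and 2(b)

Fix $\delta\in(0,1)$ and apply Lemmas 5 and 6. Let $\mathcal L(h)$ be the top $r$ nodes returned by the algorithm on the timestamps $(T_Y(h,y))_{y\in\mathcal O}$. Given $G$, these lists are independent of $\mathcal F$. For any deterministic function $f\ge0$,
$$\mathbb P\big(\text{nice},\ s\in\mathcal L(H),\ Q(s,H)\le f(H)\big)=\frac1n\,\mathbb E\sum_h\sum_{v\in\mathcal L(h)}Q(v,h)\mathbf 1\{Q(v,h)\le f(h)\}\le\frac rn\sum_hf(h).$$
On the event of Lemma 5, $\mathcal L(H)$ is the algorithm's actual list. Therefore
$$\mathbb P(R\le r)\le\frac rn\sum_hf(h)+\mathbb P\big(\Omega,\ Q(s,H)>f(H)\big)+\delta+o(1).\tag{10}$$
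By the choice of $k$, we have $\ln(1/w)\ge(1-5\varepsilon)\kappa L^2$ for large $n$.

For Theorem 1(a), take $f=k(w+\beta)$. By (3) and Markov's inequality, the second term of (10) is $O(1/k)$. The first is at most $rk(w+1/n)$. Since $\ln k=O(L)=o(\min\{L^2,\ln n\})$, it tends to zero when $\ln r\le(1-6\varepsilon)\min\{\kappa L^2,\ln n\}$. As $\delta$ and $\varepsilon$ are arbitrary, Theorem 1(a) follows.

For Theorem 2(b), take $\varepsilon$ so small that $w=o(1/n)$. Put $\Lambda=Q(s,H)/\beta(H)$. Lemma 6 gives $\mathbb E[\Lambda;\Omega]\le1+o(1)$. By the definition of $Q$,
$$\mathbb E[\Lambda^{-1};\text{nice}]\le\sum_h\beta(h)\le1.$$
Since $\mathbb P(\Omega)\ge1-\delta-o(1)$,
$$\mathbb E\Big[\frac{(\Lambda-1)^2}{\Lambda};\Omega\Big]=\mathbb E[\Lambda+\Lambda^{-1}-2;\Omega]\le2\delta+o(1).$$
So $\mathbb P(\Omega,\ \Lambda>1+\delta^{1/3})\le4\delta^{1/3}+o(1)$. Taking $f=(1+\delta^{1/3})\beta$ in (10) and letting $\delta\to0$ gives $\mathbb P(R\le r)\le r/n+o(1)$. The same bound for the reversed ranking gives the opposite inequality. Now take $r=\lfloor\gamma n/100\rfloor$. □

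### Proof of Theorem 3

We may assume $p\ge n^{-1/5}$, since otherwise $R\le n\le p^{-5}$. Let $m=\lceil p^{-2}\rceil$. The first $m$ draws repeat a node with probability $O(m^2\sum_vd_v^2/\ell^2)=o(1)$, so the tree process applies. Each draw is an observer with probability at least $cp$, so whp one of them is.

After $j$ steps at least $j+3$ half-edges are active. Thus $t_m$ is dominated by a sum of independent exponential variables with rates $c(j+3)$, $0\le j<m$. This sum has mean $O(L)$ and bounded variance, so whp $t_m\le C_1L$.

For $j\le n$, the expected number of self-avoiding paths with $j$ edges from $s$ is at most $C_2^j$, because $\sum_vd_v^2=O(n)$ and $\ell-2j\ge n$. Choose $\phi>0$ with $C_2\,\mathbb Ee^{-\phi X_a}\le e^{-1}$. The expected number of these paths with total delay at most $C_1L$ is then at most $e^{\phi C_1L-j}$, which tends to zero for $j=\lceil(\phi C_1+1)L\rceil$.

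So whp the earliest observer is within $j$ hops of $s$, and every node ranked ahead of $s$ is within $2j$ hops of $s$. The expected number of nodes within that distance is $p^{-O(1)}$, and Markov's inequality completes the proof. □
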